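# ON THE UNDECIDABILITY OF QUANTUM VIOLATIONS OF FACET BELL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Every facet of the Grötschel–Lovász–Schrijver relaxation of a stable set polytope comes from a nonnegativity or a clique constraint. Two-party Bell polytopes are faces of stable set polytopes, and the quantum behaviours form a tighter relaxation of them. We show that this relaxation admits no computable counterpart of that theorem: it is undecidable whether a given facet inequality of a given two-party Bell polytope is violated by a finite-dimensional quantum behaviour. We also obtain facets whose violation requires arbitrarily large dimension, and a facet that is violated by commuting operators but in no finite dimension. The proofs combine the theorem MIP* = RE with a method of turning a nonlocal game into a facet.

## 1. Introduction

For a graph $G$, let $\mathrm{STAB}(G)$ be its stable set polytope and let $\mathrm{TH}(G)\supseteq\mathrm{STAB}(G)$ be the semidefinite relaxation of Grötschel, Lovász and Schrijver. The facets of the polytope that survive in the relaxation are known exactly.

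**Theorem 1.1** ([8]) *Every facet of* $\mathrm{TH}(G)$ *is given by a nonnegativity constraint or a clique constraint.* ■

Fujie and Tamura [6] explained this fact by describing $\mathrm{TH}(G)$ with convex quadratic inequalities. In such a description, a facet must come from a single quadratic function of rank at most one. We ask what becomes of Theorem 1.1 when the vectors of the relaxation are required to come from operators.

A *scenario* consists of finite sets $X,Y$ of inputs and $\mathcal A,\mathcal B$ of outputs for two parties, Alice and Bob. A *behaviour* is a family of probability distributions $p(a,b\mid x,y)$. Each pair of *strategies* $(\alpha,\beta)\in\mathcal A^X\times\mathcal B^Y$ gives a deterministic behaviour, and the convex hull $L$ of these is the *Bell polytope*. The set $Q_c$ consists of the behaviours

$$p(a,b\mid x,y)=\langle\psi,A^x_aB^y_b\psi\rangle, \tag{1}$$

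where $\psi$ is a unit vector in a Hilbert space, $(A^x_a)_a$ and $(B^y_b)_b$ are projective measurements, and every $A^x_a$ commutes with every $B^y_b$. The subset obtained from finite-dimensional spaces is denoted by $Q$. It equals the set of finite-dimensional tensor product behaviours [17]. Neither set changes if we allow positive operator valued measurements (POVMs) [5].

Let $G$ have the vertices $(a,b,x,y)$, two of them being adjacent when they give different outputs to the same input. Then $L$ is the face of $\mathrm{STAB}(G)$ on which $\sum_{a,b}p(a,b\mid x,y)=1$ for all $x,y$. The same equations define a face $\widetilde Q$ of $\mathrm{TH}(G)$. We have

$$L\subseteq Q\subseteq Q_c\subseteq\widetilde Q,$$

and all four sets have the same affine hull [1, 16]. A *facet inequality* is an inequality $F(p)\ge0$ that defines a facet of $L$. It is *trivial* if that facet is defined by some $p(a,b\mid x,y)\ge0$. Ramanathan carried Theorem 1.1 over to $\widetilde Q$.

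**Theorem 1.2** ([16]) *Every nontrivial facet inequality is violated in* $\widetilde Q$. ■

Gill [7] asked whether every nontrivial facet inequality has a quantum violation. This fails for three parties [2]. For two parties, it holds for correlation inequalities with binary outputs [4]. It also holds, already with two qubits, when one party has two inputs and one of them is binary [18]. Our main result is that, in general, no algorithm can tell which two-party facets are violated.

**Theorem 1.3** *Given a scenario and a nontrivial facet inequality with integer coefficients, it is undecidable whether the inequality is violated in* $Q$. *The problem is complete for the recursively enumerable languages, even if* $|\mathcal A|=64$. ■

Equivalently, it is undecidable whether a facet inequality of $L$ also defines a facet of the closure of $Q$.

**Theorem 1.4** (i) *For every computable function $g$, there is a facet inequality, of some encoding length $n$, that is violated in $Q$ but not in any Hilbert space of dimension at most $g(n)$.*

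(ii) *There is a facet inequality that is valid for $Q$ and violated in* $Q_c$. ■

It is known that the quantum *supremum* of a facet inequality need not be attained in finite dimension [15]. Theorem 1.4 concerns the existence of any violation at all.

These results are obtained from games. A *game* $\Gamma$ consists of disjoint finite question sets $U,V$, a finite answer set $O$, a rational distribution $\mu$ on $U\times V$, and a set of *losing quadruples* $(u,v,o,o')$ with $\mu(u,v)>0$. The supremum of the winning probability over $Q$ is denoted by $\mathrm{val}(\Gamma)$, and that over $Q_c$ by $\mathrm{val}_c(\Gamma)$.

A *solution* of $\Gamma$ is a family of projective measurements $(E^y_o)_{o\in O}$, $y\in U\cup V$, on one nonzero finite-dimensional space, with the following property. For every losing quadruple $(u,v,o,o')$, the measurements $E^u$ and $E^v$ commute and $E^u_oE^v_{o'}=0$. We use the theorem MIP* = RE of Ji, Natarajan, Vidick, Wright and Yuen in this form.

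**Theorem 1.5** ([11]) *There is an algorithm that maps each Turing machine to a game $\Gamma$ such that $\Gamma$ has a solution if the machine halts on the empty input, and* $\mathrm{val}(\Gamma)\le1/2$ *otherwise.* ■

In the halting case, Section 12 of [11] produces a projective, consistent and commuting strategy of value one. Its restriction to the support of the reduced state is a solution. Such strategies are also called oracularizable [13].

Theorem 1.5 alone does not settle the question for facets. A valid inequality is a nonnegative combination of facet inequalities, but these may be violated even when their combination is not. Our contribution is the next theorem, whose proof is independent of Theorem 1.5.

**Theorem 1.6** *Let $\Gamma$ be a game that no deterministic behaviour wins with certainty, and let $\delta\in(0,1]$ be rational. One can compute a scenario with $|\mathcal A|=64$ and $|Y|=|U|+|V|+42$, and a linear function $F$ with integer coefficients, such that:*

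(i) *$F\ge0$ is a nontrivial facet inequality;*

(ii) *if $\Gamma$ has a solution, then $F(p)\le-1$ for some $p\in Q$;*

(iii) *if* $\mathrm{val}(\Gamma)\le1-\delta$, *then $F\ge0$ on $Q$, and if* $\mathrm{val}_c(\Gamma)\le1-\delta$, *then $F\ge0$ on $Q_c$.* ■

For example, a game that is always lost gives a nontrivial facet inequality valid for $Q_c$.

**Proof of Theorems 1.3 and 1.4.** Given a machine, compute the game of Theorem 1.5. If a deterministic behaviour wins it with certainty, then the machine halts. In that case, replace the game by a fixed one that has a solution but no such behaviour. Such a game exists, since otherwise Theorem 1.5 would decide the halting problem. Now apply Theorem 1.6 with $\delta=1/2$. The resulting facet inequality is violated in $Q$ exactly when the machine halts.

Violation in a specified dimension is decidable by Tarski's procedure. Hence violation in $Q$ is recursively enumerable, and Theorem 1.3 follows. A computable bound on the dimension would make the problem decidable, which proves Theorem 1.4 (i).

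Suppose that Theorem 1.4 (ii) fails. Then $F\ge0$ on $Q_c$ for every nonhalting machine. The hierarchy of [14] is a computable decreasing sequence of compact semialgebraic sets with intersection $Q_c$, so $F>-1$ on one of these sets. For a halting machine this never happens, by Theorem 1.6 (ii). The nonhalting machines would thus be recursively enumerable, a contradiction. ■

Section 2 constructs $F$ and proves Theorem 1.6 (ii). Parts (i) and (iii) are proved in Sections 3 and 4.

The function $F$ is built from exponentially many rank-one quadratic functions $t(t-1)$, whose terms involving two inputs of Bob cancel only in the total. Several ingredients are borrowed. The inequality $t(t-1)\ge0$ for integers $t$ underlies the hypermetric inequalities [3]. The signed hypercube matrix is the one used by Huang [9]. Enforcing commutation by pairs of questions, and rounding by sequential measurement, come from [10, 12].

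## 2. A Representation of Games by Quadratic Inequalities

Fix $\Gamma$ and $\delta$ as in Theorem 1.6. Let $s=2^d\ge128$ be large; how large is determined in Section 4.

**Bob's inputs.** Put $\mathcal B=\{0,1\}^s$ and $Y=Y_0\cup Y_1$, where $Y_0=U\cup V\cup\{y_1,y_2\}$ and $Y_1$ consists of 40 further inputs. A function of $\beta\in\mathcal B^Y$ is *additive* if it has the form $\sum_yg_y(\beta_y)$. An *event* is a $0$–$1$ function of a single $\beta_y$. A *bit* is a pair $\tau=(y,i)$ with $1\le i\le s$, and $\beta_\tau$ is the $i$th coordinate of $\beta_y$. Two inputs are *compatible* unless they are distinct elements of $U\cup V$ that occur together in no losing quadruple.

Fix a surjection $b\mapsto\bar b$ from $\mathcal B$ to $O\cup\{\bot_1,\bot_2\}$ with $\bar0=\bot_1$. Writing $[\cdot]$ for an indicator, let $f_i=[\beta_{y_i}\ne0]$. The following ordered pairs of events are the *penalties*:

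$$\begin{aligned}
&([\bar\beta_y=\bot_i],\ f_i)&&(y\in U\cup V,\ i=1,2),\\
&([\bar\beta_v=o'],\ [\bar\beta_u=o])&&((u,v,o,o')\text{ losing}).
\end{aligned}$$

Define

$$q=\lceil2/\delta\rceil\sum_{\text{penalties }(e,e')}ee'-f_1f_2=\sum_{j=1}^m\sigma_je_je_j'. \tag{2}$$

On the right, the *terms* are listed with repetitions, so that $\sigma_j=\pm1$. The number $m$ does not depend on $s$.

Call $\beta$ *basic* if either it vanishes on $Y_0$ and has one nonzero entry in $Y_1$, or it vanishes on $Y_1$ and $q(\beta)=0$.

**Lemma 2.1** *We have $q\ge0$ and $q(0)=0$. An additive function that vanishes at all basic strategies is zero.*

**Proof:** If $f_1f_2=1$ and no penalty occurs, then the symbols $\bar\beta_y$ win $\Gamma$ with certainty. Hence $q\ge0$.

Every strategy with at most one nonzero entry, located in $U\cup V\cup Y_1$, is basic. So the additive function depends only on $\beta_{y_1}$ and $\beta_{y_2}$. Moreover, $q=0$ for arbitrary $\beta_{y_i}$ if $\beta_{y_{3-i}}=0$ and $\bar\beta_y=\bot_{3-i}$ throughout $U\cup V$. Thus the function is zero. ■

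**An orthogonal matrix.** Index the coordinates of the $s$-cube by $\mathbb F_2^d$, in any order. Write $v^t$ for the vertex $v$ with coordinate $t$ flipped. The vertices of even weight form the set $R$ of *rows*, and those of odd weight form the set $K$ of *columns*. Both have size $N=2^{s-1}$. Put

$$H_{r,r^t}=(-1)^{\sum_{j<t}r_j},$$

and let the other entries of $H$ be zero. Two distinct rows, or two distinct columns, have either zero or two common neighbours. The product of the signs around each 4-cycle is $-1$. Hence $H^{\mathrm T}H=sI$.

Give column $k$ the *colour* $\chi(k)=\sum_tk_tt\in\mathbb F_2^d$. Every row has exactly one neighbour of each colour. Columns of colour $0$ are *special*, and the others are *ordinary*. Divide the nonzero colours into 40 classes, indexed by $Y_1$, with sizes between $3$ and $s/4$. Let $K_y$ be the set of columns whose colour is in class $y$. Since $2|K_y|\le2^{s-2}$, we can choose distinct strings $b_k^+,b_k^-\in\mathcal B$ $(k\in K_y)$, each having at least two ones.

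**Alice's inputs.** Group the $N/s$ special columns into pairs, and give them *labels* as follows. For each $j=1,\dots,m$, one pair is labelled by term $j$ and a fixed bit of an input in $Y_1$. The remaining pairs are labelled, as evenly as possible, by all pairs of distinct bits whose inputs are compatible. Each row inherits the label of its special neighbour.

For each pair of special columns, match the $s$ neighbours of one with those of the other. The resulting pairs $x=(r,r')$ partition $R$, and they are Alice's inputs. Put $\mathcal A=\{-4,\dots,3\}^2$. A strategy of Alice is then a vector $\alpha\in\{-4,\dots,3\}^R$.

**The inequality.** Define additive integer functions

$$z_k(\beta)=\begin{cases}
[\beta_y=b_k^+]-[\beta_y=b_k^-]&(k\in K_y),\\
2\beta_\tau&(k\text{ labelled by the bit }\tau),\\
e_j-\sigma_je_j'&(k\text{ labelled by term }j).
\end{cases}$$

Let $w=Hz$, and put

$$F(\alpha,\beta)=\sum_{r\in R}(w_r-2\alpha_r)(w_r-2\alpha_r-1)+2sq. \tag{3}$$

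All summands are nonnegative.

A *Bell function* is a function of the form $\sum_{x,y}\gamma_{xy}(\alpha_x,\beta_y)$. We identify it with the linear function $\sum\gamma_{xy}(a,b)p(a,b\mid x,y)$ on the affine hull of $L$. Since $(e_j-\sigma_je_j')^2=e_j+e_j'-2\sigma_je_je_j'$, we see that

$$\sum_rw_r^2+2sq=s\sum_kz_k^2+2sq\quad\text{is additive.} \tag{4}$$

Consequently, $F$ is a Bell function with integer coefficients, and $F\ge0$ on $L$.

For a behaviour (1), let $A_r$ be the observable of Alice corresponding to $\alpha_r$. An additive function $\sum_yg_y(\beta_y)$ corresponds to the operator $\sum_{y,b}g_y(b)B^y_b$. Denote the operators of $\beta_\tau,e_j,e_j',z_k,w_r$ by $B_\tau,E_j,E_j',Z_k,W_r$. Put $S_r=W_r-2A_r$ and $\langle T\rangle=\langle\psi,T\psi\rangle$. The identity $\sum_rW_r^2=s\sum_kZ_k^2$ needs no commutativity. Hence

$$F(p)=\sum_r\langle S_r(S_r-1)\rangle+2s\sum_j\sigma_j\operatorname{Re}\langle E_jE_j'\rangle. \tag{5}$$

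**Proof of Theorem 1.6 (ii).** On $U\cup V$, let Bob measure a solution and report each answer $o$ by a fixed string $b$ with $\bar b=o$. Let him output a fixed nonzero string on $y_1,y_2$, and $0$ on $Y_1$.

Then $Z_k=0$ for every ordinary $k$. By the choice of labels, $W_r$ and $W_{r'}$ commute for each input $(r,r')$ of Alice, and their spectra lie in $\{-2,\dots,2\}$. Let the parties share a maximally entangled state, and let Alice jointly measure the transposes of $\lfloor W_r/2\rfloor$ and $\lfloor W_{r'}/2\rfloor$. Then $S_r(S_r-1)\psi=0$ for all $r$. The operator product of every penalty is zero, and that of $(f_1,f_2)$ is the identity. Thus $F(p)=-2s$. ■

## 3. Proof of Theorem 1.6 (i)

In this section, intervals consist of integers. Put

$$\Lambda=\{\beta\mid q(\beta)=0,\ w(\beta)\in[-8,7]^R\}.$$

This set contains all basic strategies. By (3), $F(\alpha,\beta)=0$ exactly when $\beta\in\Lambda$ and $\alpha=\lfloor w(\beta)/2\rfloor$. Let $\gamma$ be a Bell function that vanishes at these points. To prove that $F$ defines a facet, we must show that $\gamma$ is a multiple of $F$.

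Write $\gamma=\sum_x\ell_{x,\alpha_x}(\beta)$, where the functions $\ell_{x,\alpha_x}$ are additive. Fix $x=(r,r')$, and abbreviate $\ell_{x,(a,a')}$ to $\ell_{a,a'}$.

Call $y\in Y_1$ *free* if neither $r$ nor $r'$ is labelled by a bit of $y$. At least 38 inputs are free. For each of them, choose $k\in K_y$ adjacent to $r$ but not to $r'$. This is possible because $r$ has at least three neighbours in $K_y$. The outputs $b_k^\pm$ are the *$r$-keys* at $y$. Replacing $\beta_y=0$ by one of them, the *positive* key, increases $w_r$ by one. The other key decreases $w_r$ by one. Neither changes $w_{r'}$. Define $r'$-keys symmetrically.

Call $\beta$ *tame* if $q(\beta)=0$ and all but at most one of its nonzero entries in $Y_1$ are $r$-keys or $r'$-keys. For a tame $\beta$ and a row $\rho\ne r,r'$, we have

$$|w_\rho(\beta)|\le2+2+2+1=7. \tag{6}$$

The four contributions come from the special neighbour of $\rho$, its common neighbours with $r$, those with $r'$, and the exceptional entry.

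**Lemma 3.1** *Let $\beta$ be tame, with $w_r(\beta)=u\in[-8,-1]$ and $\lfloor w_{r'}(\beta)/2\rfloor=a'\in[-4,3]$. Let $I$ be a set of eight free inputs on which $\beta$ vanishes. For $S\subseteq I$, obtain $\beta^S$ by placing positive $r$-keys on $S$. Then*

$$\sum_{S\subseteq I}(-1)^{|S|}\,\ell_{\lfloor(u+|S|)/2\rfloor,\,a'}(\beta^S)=0. \tag{7}$$

**Proof:** By (6), every $\beta^S$ is in $\Lambda$. Take the alternating sum of the equations $\gamma(\lfloor w(\beta^S)/2\rfloor,\beta^S)=0$.

For $\rho\ne r$, the value $w_\rho(\beta^S)$ depends on at most three of the eight indicators $[y\in S]$. At most two enter through common neighbours with $r$, and at most one through the label of $\rho$. A term $\gamma_{x'y}$ with $x'\ne x$ therefore depends on at most $3+3+1=7$ indicators, and its alternating sum is zero. What remains is (7). ■

We also need an elementary observation:

$$\text{if }u\mapsto c_{\lfloor u/2\rfloor}\text{ has zero eighth differences on }[-8,7],\text{ then }c_{-4}=\dots=c_3. \tag{8}$$

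Indeed, the function is a polynomial of degree at most seven whose first difference vanishes at eight points.

**Lemma 3.2** *There are affine functions $g_{r,a}$ and $g_{r',a'}$ of one variable such that*

$$\ell_{a,a'}=\ell_{0,0}+g_{r,a}(w_r)+g_{r',a'}(w_{r'}).$$

**Proof:** Fix $a'$. Consider a tame $\beta$ with at most seven nonzero entries in $Y_1$ such that

$$w_r(\beta)=w_r(0),\qquad|w_{r'}(\beta)-w_{r'}(0)|\le1. \tag{9}$$

At least 31 free inputs are unused by $\beta$, and the entries of $w(0)$ lie in $[-2,2]$. Given $u\in[-8,-1]$, add the same keys to $\beta$ and to $0$, so that both results satisfy $w_r=u$ and $\lfloor w_{r'}/2\rfloor=a'$. This takes at most ten keys of each kind, and leaves room for $I$. Subtract the two instances of (7). By additivity and (8), the number $\ell_{a,a'}(\beta)-\ell_{a,a'}(0)$ does not depend on $a$.

Now fix $a$ too, and let $h=\ell_{a,a'}-\ell_{0,a'}$. We have shown that $h(\beta)=h(0)$ for all $\beta$ as above. Taking a single $r'$-key shows that such keys do not change $h$. Taking a positive and a negative $r$-key at any two different inputs shows that there is a number $c$ such that all positive $r$-keys change $h$ by $c$, and all negative ones by $-c$.

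At a basic strategy $\beta$, each of $w_r,w_{r'}$ differs from its value at $0$ by at most three. Cancel these differences by at most six keys on unused inputs. The result is tame and satisfies (9). Hence

$$h(\beta)-h(0)=c\,(w_r(\beta)-w_r(0)).$$

By Lemma 2.1, $\ell_{a,a'}-\ell_{0,a'}\in\operatorname{span}(1,w_r)$. Symmetrically, $\ell_{a,a'}-\ell_{a,0}\in\operatorname{span}(1,w_{r'})$.

Define $g_{r,a}(w_r)=\ell_{a,0}-\ell_{0,0}$ and $g_{r',a'}(w_{r'})=\ell_{0,a'}-\ell_{0,0}$. The keys show that $1,w_r,w_{r'}$ are linearly independent. The function

$$c_{a,a'}=\ell_{a,a'}-\ell_{a,0}-\ell_{0,a'}+\ell_{0,0}$$

lies in both spans, so it is a constant.

Substitute $\ell_{a,a'}=\ell_{0,a'}+g_{r,a}(w_r)+c_{a,a'}$ into (7). The first summand drops out by additivity. The contribution of the second depends only on $u$. Subtracting the equation for $a'=0$ and using (8), we obtain $c_{a,a'}=c_{0,a'}=0$. ■

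**Proof of Theorem 1.6 (i).** By Lemma 3.2,

$$\gamma=\ell(\beta)+\sum_rg_{r,\alpha_r}(w_r)$$

for an additive $\ell$. Put $g_r(u)=g_{r,\lfloor u/2\rfloor}(u)$ for $u\in[-8,7]$. Then

$$\ell(\beta)+\sum_rg_r(w_r(\beta))=0\qquad(\beta\in\Lambda). \tag{10}$$

Fix $r$, and consider positive $r$-keys at three free inputs. If $w_\rho$, with $\rho\ne r$, depends on all three keys, then $\rho$ is adjacent to two of their columns and is labelled by a bit of the third input. The two columns determine $\rho$. Thus each pair of free inputs accounts for at most one such triple. There are more triples than pairs, so we can choose a triple for which there is no such $\rho$.

Set the initial value of $w_r$ by other keys, and take the alternating sum of (10) over this triple. It follows that $g_r$ has zero third differences on $[-8,7]$. So $g_r$ extends to a polynomial of degree at most two. Let $\lambda_r$ be its quadratic coefficient. Then

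$$g_{r,a}(u)=g_r(u)-\lambda_r(u-2a)(u-2a-1),$$

because both sides are affine and agree at $2a$ and $2a+1$. Therefore

$$\gamma=\ell'(\beta)+\sum_r\lambda_rw_r^2-\sum_r\lambda_r(w_r-2\alpha_r)(w_r-2\alpha_r-1), \tag{11}$$

where $\ell'$ is additive and $\ell'+\sum_r\lambda_rw_r^2$ vanishes on $\Lambda$.

We next show that the $\lambda_r$ are equal. For $y\in Y_1$, let $\mathcal W_y$ be the span of the vectors $w(\beta)-w(0)$, where $\beta$ vanishes outside $y$. The contribution of the special columns to this vector is linear in the bits of $\beta_y$. Outputs with a single one contribute nothing else. Hence $\mathcal W_y$ contains column $k$ of $H$ for every $k\in K_y$.

Every strategy supported on two inputs $y\ne y'$ of $Y_1$ is in $\Lambda$. Taking mixed second differences shows that $\mathcal W_y$ and $\mathcal W_{y'}$ are orthogonal for the bilinear form with diagonal $(\lambda_r)$. Thus

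$$\sum_r\lambda_rH_{rk}H_{rk'}=0\qquad(k\in K_y,\ k'\in K_{y'}).$$

It follows that two rows at distance two have the same coefficient if their common neighbours are ordinary and belong to different classes.

Any two rows at distance two can be written as $k^t,k^{t'}$ with $k$ ordinary. Choose $t''$ so that $\chi(k)+t+t''$ and $\chi(k)+t'+t''$ are nonzero and lie outside the class of $\chi(k)$. At most $s/2+2$ choices are excluded. Both rows then have the same coefficient as $k^{t''}$. Since $R$ is connected by steps of length two, all the $\lambda_r$ equal one number $\lambda$.

By (4) and (11), $\gamma+\lambda F$ is an additive function of $\beta$. It vanishes on $\Lambda$, so it is zero by Lemma 2.1. Hence $F$ defines a facet.

Finally, at $\beta=0$, varying one $\alpha_r$ from its optimal value gives the values $0,2,6$ of $F$. A multiple of $p(a,b\mid x,y)$ takes at most two values on deterministic behaviours. So the facet is nontrivial. ■

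## 4. Proof of Theorem 1.6 (iii)

Fix a realization (1) of a behaviour. We write $a\lesssim b$ if $a\le cs^cb$, where $c$ is computable from $\Gamma$ and $\delta$ and is independent of $s$ and of the realization. Since $N=2^{s-1}$, every requirement below that $s$ be large is met beyond a computable bound.

Let $\operatorname{dist}(t)$ be the distance from $t$ to $\{0,1\}$. For all real $t$,

$$t(t-1)+\frac{\sin\pi t}{\pi}\ge\frac{\operatorname{dist}(t)^2}{6}.$$

By symmetry it suffices to check $t\le1/2$. For $t\le0$, use $\sin\pi t\ge\pi t$. For $0\le t\le1/2$, the left side is at least $t^2-\pi^2t^3/6\ge t^2/6$.

Put $\Delta_r=\langle\operatorname{dist}(S_r)^2\rangle$ and $\Delta=\sum_r\Delta_r$. The operator $A_r$ has integer spectrum and commutes with $W_r$. So $\sin\pi S_r=\sin\pi W_r$, and

$$\sum_r\langle S_r(S_r-1)\rangle\ge\frac\Delta6-\frac1\pi\sum_r\langle\sin\pi W_r\rangle. \tag{12}$$

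We shall show that the last sum is small compared with $\Delta$. The reason is that one output of Bob affects at most $s$ rows through ordinary columns, whereas each pair of compatible bits is tested by exponentially many inputs of Alice.

We use the function $\theta(t)=(t-\sin^2(\pi t/2))/2$. It is 2-Lipschitz, equals $\lfloor t/2\rfloor$ at integers, and satisfies $\theta(t+2)=\theta(t)+1$. Hence

$$\|(\theta(W_r)-A_r)\psi\|=\|\theta(S_r)\psi\|\le2\sqrt{\Delta_r}. \tag{13}$$

For a self-adjoint $W$, an integer $u$ and a vector $\xi$, the spectral theorem gives

$$\begin{aligned}
\|(\sin\pi W)\xi\|&\le\pi\|(W-u)\xi\|,\\
|\langle\xi,(\sin\pi W)\xi\rangle|&\le\pi|\langle\xi,(W-u)\xi\rangle|+5\|(W-u)\xi\|^2,\\
\|(\theta(W)-\lfloor u/2\rfloor)\xi\|&\le2\|(W-u)\xi\|.
\end{aligned} \tag{14}$$

A *context* is a set $C$ of pairwise compatible inputs that contains $Y_1\cup\{y_1,y_2\}$. Let $\mathcal T_C$ be the set of its bits, and let $\mathcal M$ be the commutant of Bob's operators. For a POVM $(P_\beta)_{\beta\in\mathcal B^C}$ in $\mathcal M$, put

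$$\varphi_\beta=P_\beta^{1/2}\psi,\qquad\nu_\beta=\sum_{\tau\in\mathcal T_C}\|(B_\tau-\beta_\tau)\varphi_\beta\|^2.$$

Let $\nu_C$ be the minimum of $\sum_\beta\nu_\beta$ over these POVMs. It measures how well all outputs in $C$ can be guessed at once. The minimum is attained, because the sum is continuous and the set of POVMs is compact in the weak operator topology. For each context, fix a minimizing POVM. Every operator $T$ in Bob's algebra satisfies

$$\langle T\rangle=\sum_\beta\langle\varphi_\beta,T\varphi_\beta\rangle,\qquad\|T\psi\|^2=\sum_\beta\|T\varphi_\beta\|^2. \tag{15}$$

Let $R_C$ be the set of rows labelled by a bit in $\mathcal T_C$. For $r\in R_C$, let $\tau(r)$ be its label and let $h_r=\pm1$ be its entry of $H$ in the special column. Define

$$J_r=\theta(W_r)-h_rB_{\tau(r)}.$$

Below, $[S,T]$ denotes the commutator $ST-TS$.

**Lemma 4.1** *There are numbers $\varepsilon_r\ge0$ and self-adjoint operators $M_r\in\mathcal M$ $(r\in R_C)$ such that $\sum_r\varepsilon_r\lesssim\nu_C$ and, for $r,r'\in R_C$ and $\tau\in\mathcal T_C$:*

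(i) $|\langle\sin\pi W_r\rangle|\lesssim\varepsilon_r+\sqrt{\varepsilon_r\nu_C}$;

(ii) $\|(J_r-M_r)\psi\|^2\lesssim\varepsilon_r$;

(iii) $\|[J_r,B_\tau]\psi\|^2\lesssim\varepsilon_r$ *and* $\|[J_r,J_{r'}]\psi\|^2\lesssim\varepsilon_r+\varepsilon_{r'}$.

**Proof:** Fix $\beta\in\mathcal B^C$. In this proof, $k$ ranges over ordinary columns and $\tau$ over $\mathcal T_C$. Let $\Theta_\tau$ be the projection $(B_\tau-\beta_\tau)^2$, and put

$$D_k=Z_k-z_k(\beta),\quad T_r=\sum_kH_{rk}D_k,\quad\Omega_r=\sum_kH_{rk}^2D_k^2,\quad v_r(\beta)=\sum_kH_{rk}z_k(\beta).$$

Each $D_k$ has integer spectrum, so $\pm D_k\preceq D_k^2$. Together with the Cauchy–Schwarz inequality, this gives

$$\pm T_r\preceq\Omega_r,\qquad T_r^2\preceq s\Omega_r. \tag{16}$$

For every output at $y\in Y_1$, the vector $(z_k)_{k\in K_y}$ has norm at most one. Hence $\sum_{k\in K_y}D_k^2\preceq4(1-B^y_{\beta_y})\preceq4\sum_i\Theta_{(y,i)}$, and so

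$$\sum_r\Omega_r\preceq4s\sum_\tau\Theta_\tau. \tag{17}$$

Given $r$, split each vector as $\xi=\xi'+\xi''$, where $\xi''=\Theta_{\tau(r)}\xi$. Define

$$\|\xi\|_r^2=\langle\xi',\Omega_r\xi'\rangle+\langle\xi'',\Omega_r\xi''\rangle.$$

This is at most $2\langle\xi,\Omega_r\xi\rangle+3\sum_\tau\langle\Theta_\tau\xi,\Omega_r\Theta_\tau\xi\rangle$. Since $|\mathcal T_C|\lesssim1$, (17) implies

$$\sum_r\|\xi\|_r^2\lesssim\sum_\tau\|\Theta_\tau\xi\|^2.$$

Thus the numbers

$$\varepsilon_{r,\beta}=\|\varphi_\beta\|_r^2+\sum_\tau\|\Theta_\tau\varphi_\beta\|_r^2$$

satisfy $\sum_r\varepsilon_{r,\beta}\lesssim\nu_\beta$. Set $\varepsilon_r=\sum_\beta\varepsilon_{r,\beta}$.

Each of $\xi',\xi''$ is a vector $\zeta$ with $B_{\tau(r)}\zeta=t\zeta$ for some $t\in\{0,1\}$. For such a vector,

$$(W_r-2h_rt-v_r(\beta))\zeta=T_r\zeta.$$

By (14) and (16), we obtain

$$\begin{gathered}
|\langle\xi',(\sin\pi W_r)\xi'\rangle|\lesssim\|\xi\|_r^2,\qquad
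\|(\sin\pi W_r)\xi'\|+\|(\sin\pi W_r)\xi''\|\lesssim\|\xi\|_r,\\
\|(J_r-\lfloor v_r(\beta)/2\rfloor)\xi\|\lesssim\|\xi\|_r.
\end{gathered} \tag{18}$$

(i) Since $\|\varphi_\beta''\|^2\le\nu_\beta$, the first line of (18) gives

$$|\langle\varphi_\beta,(\sin\pi W_r)\varphi_\beta\rangle|\lesssim\varepsilon_{r,\beta}+\sqrt{\varepsilon_{r,\beta}\nu_\beta}.$$

Sum over $\beta$, using (15) and the Cauchy–Schwarz inequality.

(ii) Let $M_r=\sum_\beta\lfloor v_r(\beta)/2\rfloor P_\beta$. Then

$$(J_r-M_r)\psi=\sum_\beta P_\beta^{1/2}(J_r-\lfloor v_r(\beta)/2\rfloor)\varphi_\beta.$$

Apply (18) and the inequality $\|\sum_\beta P_\beta^{1/2}\xi_\beta\|^2\le\sum_\beta\|\xi_\beta\|^2$, which holds because $\sum_\beta P_\beta=1$.

(iii) Subtracting scalars does not change a commutator. Hence

$$[J_r,B_\tau]=\pm[J_r-\lfloor v_r(\beta)/2\rfloor,\Theta_\tau].$$

By (18), $\|[J_r,B_\tau]\varphi_\beta\|^2\lesssim\varepsilon_{r,\beta}$. In the same way, $\|[J_r,J_{r'}]\varphi_\beta\|^2\lesssim\varepsilon_{r,\beta}+\varepsilon_{r',\beta}$, since both shifted operators have norm $\lesssim1$. Now use (15). ■

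The next lemma is a version of the sequential measurement argument of [10, 12].

**Lemma 4.2** *Suppose that $\|[B_\tau,B_{\tau'}]\psi\|\le\eta$ for all $\tau,\tau'\in\mathcal T_C$. Suppose also that each $\tau\in\mathcal T_C$ has a self-adjoint $M_\tau\in\mathcal M$ with $\|(B_\tau-M_\tau)\psi\|\le\eta$. Then $\nu_C\lesssim\eta^2$.*

**Proof:** Number the bits $1,\dots,n$. Let $\Pi_i$ be the spectral projection of $M_i$ for $[1/2,\infty)$. Since $B_i$ is a projection commuting with $M_i$, we have $\|(B_i-\Pi_i)\psi\|\le2\eta$. Put $\Pi_i^{(1)}=\Pi_i$ and $\Pi_i^{(0)}=1-\Pi_i$, and consider the POVM

$$P_\beta=L_\beta^*L_\beta,\qquad L_\beta=\Pi_n^{(\beta_n)}\cdots\Pi_1^{(\beta_1)}.$$

The contribution of bit $i$ to $\sum_\beta\nu_\beta$ is

$$\sum_{\beta_1,\dots,\beta_{i-1}}\|(B_i-\Pi_i)\Pi_{i-1}^{(\beta_{i-1})}\cdots\Pi_1^{(\beta_1)}\psi\|^2.$$

By Parseval's identity, this is the average of $\|(B_i-\Pi_i)\widehat\Pi\psi\|^2$, where $\widehat\Pi$ ranges over the ordered products of subsets of the reflections $1-2\Pi_{i-1},\dots,1-2\Pi_1$.

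Let $\widehat B$ be any product of at most $n$ reflections $1-2B_j$, and let $\widehat\Pi$ be the product of the corresponding $1-2\Pi_j$ in reverse order. Replacing one factor at a time gives $\|(\widehat B-\widehat\Pi)\psi\|\le4n\eta$. Since $\widehat\Pi$ is a unitary in $\mathcal M$, it follows that

$$\|[B_i,1-2B_j]\widehat B\psi\|\le2\eta+8n\eta.$$

The product rule for commutators now gives $\|[B_i,\widehat B]\psi\|\le10n^2\eta$. Therefore

$$\|(B_i-\Pi_i)\widehat\Pi\psi\|\le4n\eta+10n^2\eta+2\eta\le16n^2\eta.$$

Thus $\nu_C\le256n^5\eta^2$, where $n\le s|Y|$. ■

**Lemma 4.3** *Let $\nu=\max_C\nu_C$. For large $s$,*

$$\nu\lesssim\frac\Delta N,\qquad\sum_r\langle S_r(S_r-1)\rangle\ge\frac\Delta{12}.$$

**Proof:** Fix $C$, and put $\eta^2=(\Delta+\nu_C)/N$. Let $\tau\ne\tau'$ be bits in $\mathcal T_C$. At least

$$s\left\lfloor\frac{N/(2s)-m}{(s|Y|)^2}\right\rfloor$$

inputs $(r,r')$ of Alice carry these labels. They are disjoint, so one of them satisfies

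$$\Delta_r+\Delta_{r'}+\varepsilon_r+\varepsilon_{r'}\lesssim\eta^2.$$

By (13) and Lemma 4.1 (ii), the self-adjoint operator $M_\tau=h_r(A_r-M_r)\in\mathcal M$ satisfies $\|(B_\tau-M_\tau)\psi\|\lesssim\eta$.

By (13), $\|\theta(W_r)\theta(W_{r'})\psi-A_{r'}A_r\psi\|\lesssim\eta$, and the same holds with $r,r'$ exchanged. The operators $A_r,A_{r'}$ belong to one measurement and hence commute. Thus $\|[\theta(W_r),\theta(W_{r'})]\psi\|\lesssim\eta$. Expanding $\theta(W_r)=h_rB_\tau+J_r$ and $\theta(W_{r'})=h_{r'}B_{\tau'}+J_{r'}$, and using Lemma 4.1 (iii), we get $\|[B_\tau,B_{\tau'}]\psi\|\lesssim\eta$.

Lemma 4.2 now gives $\nu_C\lesssim(\Delta+\nu_C)/N$. For large $s$, the last term can be absorbed into the left side. This proves the first assertion.

By Lemma 4.1 (i) and the Cauchy–Schwarz inequality,

$$\sum_{r\in R_C}|\langle\sin\pi W_r\rangle|\lesssim\sqrt N\,\nu.$$

Every row labelled by a bit belongs to some $R_C$, and the number of contexts does not depend on $s$.

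There remain the $ms$ rows labelled by terms. For such a row, take a context containing both inputs of the term. Then $W_r-w_r(\beta)$ is a sum of at most $s+1$ operators $D$, each satisfying

$$\pm D\preceq D^2\preceq4\sum_{\tau\in\mathcal T_C}(B_\tau-\beta_\tau)^2.$$

So (14) and (15) give $|\langle\sin\pi W_r\rangle|\lesssim\nu$.

Altogether, $\sum_r|\langle\sin\pi W_r\rangle|\lesssim\Delta/\sqrt N$. The second assertion follows from (12). ■

**Proof of Theorem 1.6 (iii).** It remains to bound the second sum in (5). If $e$ is an event of an input in a context and $E$ is its projection, then

$$\|(E-e(\beta))\varphi_\beta\|\le\sqrt{\nu_\beta}. \tag{19}$$

For events $e,e'$ of compatible inputs, take a context containing both inputs. Then

$$\langle EE'\rangle-\|EE'\psi\|^2=\sum_\beta\big\langle(1-E')\varphi_\beta,\ (E-e(\beta))E'\varphi_\beta\big\rangle.$$

By (19), one of $E'\varphi_\beta$ and $(1-E')\varphi_\beta$ has norm at most $\sqrt{\nu_\beta}$. The image of the other under $E-e(\beta)$ then has norm at most $2\sqrt{\nu_\beta}$. So the displayed difference has absolute value at most $2\nu$.

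Let $\Phi_i$ be the projection of $f_i$, and put

$$\xi=\Phi_1\Phi_2\psi,\qquad\omega=\sum_{\text{penalties }(e,e')}\|EE'\psi\|^2.$$

By (2), we have proved that

$$\sum_j\sigma_j\operatorname{Re}\langle E_jE_j'\rangle\ge\frac{2\omega}{\delta}-\|\xi\|^2-2m\nu. \tag{20}$$

We claim that

$$\delta\|\xi\|^2\le2\omega+18m\nu. \tag{21}$$

Assume $\xi\ne0$, and play $\Gamma$ with the state $\xi/\|\xi\|$. On question $u$, the first player measures the minimizing POVM of the context $Y_1\cup\{y_1,y_2,u\}$ and obtains the symbol $\bar\beta_u$. On question $v$, the second player measures $B^v$ and obtains the symbol $\bar b$. Each answers with that symbol, replacing $\bot_1$ or $\bot_2$ by an arbitrary answer. These measurements commute and act on the original Hilbert space. Under either hypothesis of (iii), the players therefore lose with probability at least $\delta$.

Fix $(u,v)$. A loss requires one of the following:

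- the first player obtains some $\bot_i$;
- the second player obtains some $\bot_i$;
- their symbols form a losing quadruple.

Each of these possibilities corresponds to its own penalty $(e,e')$. Its probability, multiplied by $\|\xi\|^2$, is a sum of terms $\|T\Phi_1\Phi_2\varphi_\beta\|^2$ over the relevant outcomes $\beta$. Here $T=1$ in the first case and $T=E$ in the other two. For each such $\beta$, we have

$$\|T\Phi_1\Phi_2\varphi_\beta\|\le\|EE'\varphi_\beta\|+3\sqrt{\nu_\beta}. \tag{22}$$

To see this, note that (19) gives

$$\|(\Phi_1\Phi_2-f_1(\beta)f_2(\beta))\varphi_\beta\|\le2\sqrt{\nu_\beta}.$$

This proves (22) when $f_1(\beta)f_2(\beta)=0$. Otherwise $e'(\beta)=1$. In the second and third cases, (19) then gives $\|E\varphi_\beta\|\le\|EE'\varphi_\beta\|+\sqrt{\nu_\beta}$. In the first case we also have $e(\beta)=1$, so

$$\|\Phi_1\Phi_2\varphi_\beta\|\le\|\varphi_\beta\|\le\|EE'\varphi_\beta\|+2\sqrt{\nu_\beta}.$$

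Thus (22) holds in all cases.

Squaring (22) and summing over $\beta$ gives the bound $2\|EE'\psi\|^2+18\nu$ for each possibility. Summing over the possibilities and averaging over $(u,v)$ proves (21).

Finally, (5), (20), (21) and Lemma 4.3 yield

$$F(p)\ge\frac\Delta{12}-\frac{40sm}{\delta}\,\nu.$$

Since $\nu\lesssim\Delta/N$, the right side is nonnegative for large $s$. The required size of $s$ is computable from $\Gamma$ and $\delta$. This completes the proof of Theorem 1.6. ■
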